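# On the Additive Error of Loop Cutset Heuristics in Multiply Connected Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Stillman showed that, unless P = NP, no polynomial time heuristic finds loop cutsets within a constant difference of the minimum. We determine, to within a factor of ten, how far this result can be strengthened. On networks with $n$ nodes, a difference of $n/60$ cannot be guaranteed in polynomial time unless NP = RP, while a difference of $n/6$ can. The known factor-two algorithms guarantee $n/2$, and we show that Becker and Geiger's algorithm can err by $2n/9-O(1)$ when its ties are broken badly. On networks with only one childless node, our algorithm is within a factor of $4/3$ of optimal. Its analysis rests on an exchange property of nonsingular matrices.

## 1 Introduction

### 1.1 Background and Motivation

The method of conditioning [Pearl, 1988] updates a multiply connected belief network by trying every instantiation of a loop cutset. With binary variables, a cutset that has $r$ more nodes than necessary multiplies the work by $2^r$. The slowdown caused by a heuristic is therefore measured by its *additive error*, the difference between the size of its cutset and the minimum size.

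In [Stillman, 1990], two greedy heuristics are shown to have additive error linear in the number of nodes. They are $A_1$, due to [Suermondt and Cooper, 1988], and a modification $A_2$. The same paper shows that no polynomial time heuristic has constant additive error unless P = NP. We ask what the smallest achievable error is.

### 1.2 Loop Cutsets and Forests

A *network* is a directed acyclic graph, and a *loop* is a cycle of its underlying undirected graph. A *loop cutset* is a set of nodes that contains, for each loop, a node at which some arc of that loop begins. We write $n$ for the number of nodes and $\mu$ for the minimum size of a loop cutset.

Let $k(v)$ be the number of children of $v$. A node is a *leaf* if $k(v)=0$, and an *inner node* otherwise. We write $s$ for the number of leaves. A minimum loop cutset contains no leaf.

The *star* of an inner node consists of the node, its children, and the arcs from it to them. Call a set of inner nodes *free* if the union of their stars is a forest. Then $S$ is a loop cutset exactly when the inner nodes outside $S$ form a free set.

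Two stars never share an arc, so they create a loop if they share two nodes. Our examples use the following consequence.

**Hub rule.** If every inner node has the node $\rho$ as a child, then a set is free exactly when no two of its stars share a node other than $\rho$.

### 1.3 Approximation Algorithms and Their Limits

Loop cutsets are usually found by reduction to weighted **Feedback Vertex Set** [Bar-Yehuda et al., 1998]. This gives a cutset of size at most $2\mu$ [Becker and Geiger, 1994; Bafna et al., 1999], and hence additive error at most $\min(\mu,n-\mu)\le n/2$. We know of no published guarantee with a smaller coefficient of $n$.

The reduction from **Vertex Cover** in [Suermondt and Cooper, 1988] shows that no fixed factor below two is possible, assuming P ≠ NP and the Unique Games Conjecture [Khot and Regev, 2008]. A recent preprint removes the need for the conjecture [OpenAI, 2026]. Applied to the bounded degree instances of [Berman and Karpinski, 1999], the same reduction rules out additive error $cn$ unless P = NP, for a constant $c$ of one in several hundred.

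For Feedback Vertex Set itself, the error $n/2$ is the best possible under Khot and Regev's assumptions. Their graphs either have an independent set of size $(1/2-\varepsilon)n$ or have none larger than $\varepsilon n$, and an induced forest is a union of two independent sets. To do better for loop cutsets one must use the directions of the arcs.

Finding a largest free set is an instance of *matroid parity*, a viewpoint applied to feedback sets in [Ueno et al., 1988]. When all stars have at most $q\ge2$ arcs, local search approximates it within $q/2+\varepsilon$ [Lee et al., 2013]. With weights, a ratio of about $(q+1)/(2\ln 2)$ is obtained in [Singer and Thiery, 2025]. We will need a guarantee that treats each star according to its own size.

### 1.4 Results to be Discussed

In Section 2 we describe a polynomial time algorithm $A_3$. In Section 3 we prove that its additive error is at most
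$$\min\left\{\frac{n-1}{6},\ \frac{\mu+s-1}{3}\right\}.$$
The second bound improves on the factor two whenever $s\le2\mu$. This is a natural case: a leaf that is neither observed nor queried can be deleted before updating [Shachter, 1986], so one may assume that $s$ is at most the number of observed and queried variables.

We also construct networks on which the earlier algorithms do worse when ties are broken badly, and networks on which bounded exchanges stall at error $(n-1)/8$. In Section 4 we prove that no polynomial time algorithm guarantees error $n/60$ unless NP = RP.

## 2 A Loop Cutset Approximation Algorithm

Algorithm $A_3$ maintains a free set $A$, initially empty.

**Step 1** Call $v$ a *candidate* if $1\le k(v)\le5$. Give each candidate the integer weight $u(v)=60/(k(v)+1)$. The *score* of $A$ is $\sum_{v\in A}u(v)^2$.

**Step 2** If deleting at most 25 nodes from $A$ and inserting at most 5 candidates gives a free set of higher score, make this change.

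Step 2 is repeated until no such change exists. The algorithm returns the inner nodes outside $A$. The score is an integer between $0$ and $900n$, so the running time is polynomial. We have made no attempt to reduce its exponent.

The use of squared weights is due to [Berman, 2000], where it is applied to set packing. Conflicts between sets are pairwise, whereas a loop can pass through arbitrarily many stars. Lemma 1 below overcomes this difference.

## 3 Performance of the Approximation Algorithms

We first bound the error of $A_3$, and then compare it with that of the earlier algorithms.

**Theorem 1** *On every network, $A_3$ returns a loop cutset of size at most*
$$\mu+\min\left\{\frac{n-1}{6},\ \frac{\mu+s-1}{3}\right\}.$$
*If the network has one leaf, the size is at most $4\mu/3$.*

The proof uses two lemmas. For a matrix $B$, let $B[X,Y]$ be the submatrix with rows $X$ and columns $Y$. Its *complement* is the submatrix on the remaining rows and columns. An empty matrix counts as nonsingular.

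**Lemma 1** *Let $B$ be a nonsingular square matrix over any field, with its columns partitioned into groups, and let $R$ be a nonempty set of rows. There are a union $Y$ of at most $|R|$ groups and a set of rows $X\supseteq R$ such that $B[X,Y]$ and its complement are both square and nonsingular.*

**Proof:** Each term in the permutation expansion of $\det B$ matches the rows to the columns. For a family $T$ of groups, let $D(T)$ be the sum of the signed terms for which $T$ is exactly the family of groups containing a column matched to $R$. Then $\det B=\sum_T D(T)$. Choose $T$ minimal under inclusion with $D(T)\ne0$, and let $Y$ be the union of its groups. Clearly $|T|\le|R|$.

Form $B'$ from $B$ by setting to zero the entries whose row is in $R$ and whose column is outside $Y$. By the minimality of $T$,
$$\det B'=\sum_{T'\subseteq T}D(T')=D(T)\ne0.$$
The Laplace expansion along the columns $Y$ gives a set $X$ for which $B'[X,Y]$ and its complement are nonsingular. We have $R\subseteq X$, since otherwise the complement would have a zero row. Thus neither submatrix contains an altered entry. □

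For groups of size one, this is the matrix case of the multiple exchange theorem of [Greene, 1973]. Other extensions of that theorem appear in [Oki and Schwarcz, 2025].

For the next lemma, suppose that we are given nonempty groups of at most $q$ vectors over a field. Each group $a$ has a size $|a|$ and a weight $u(a)>0$. A family of groups is *independent* if all its vectors, counted with multiplicity, are linearly independent. Its *score* is the sum of its squared weights.

**Lemma 2** *Let $A$ be an independent family. Suppose that no independent family of higher score can be obtained from $A$ by deleting at most $q^2$ groups and inserting at most $q$. Then every independent family $O$ satisfies*
$$2\sum_{o\in O}u(o)\le\sum_{a\in A}(|a|+1)\,u(a).$$

**Proof:** Extend the vectors of $A$ to a basis of the space. Write the vectors of $O$ in this basis, as the columns of a matrix. A row that corresponds to a vector of $a\in A$ is *owned* by $a$ and has weight $u(a)$. The other rows have no owner and weight zero. We write $u(X)$ for the total weight of a set $X$ of rows or of groups.

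Suppose that the columns of a subfamily $T\subseteq O$ and a set $X$ of rows form a nonsingular submatrix. Replacing the basis vectors indexed by $X$ with the vectors of $T$ gives another basis. Thus deleting the owners of $X$ from $A$ and inserting $T$ gives an independent family. If $|T|\le q$, then $|X|\le q^2$, and the hypothesis yields
$$\sum_{o\in T}u(o)^2\ \le\sum_{a\text{ owns a row of }X}u(a)^2. \tag{1}$$

The columns are independent, so we can delete rows to leave a nonsingular square matrix. We take this matrix apart in rounds. Each round deletes some rows and some whole groups of columns, and leaves a nonsingular square matrix.

While a group of columns remains, some remaining row has an owner. Otherwise that group would form a nonsingular submatrix with unowned rows, contrary to (1). Let $a$ be a heaviest owner of a remaining row, and let $R$ be the set of its remaining rows. Lemma 1 gives a family $T$ with $|T|\le|R|\le q$ and a set of remaining rows $X\supseteq R$. Every row in $X$ has weight at most $u(a)$, so (1) implies
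$$\sum_{o\in T}u(o)^2\le u(a)^2+u(a)\,u(X\setminus R).$$
Substitute $u(o)^2\ge2u(o)u(a)-u(a)^2$ and divide by $u(a)$. Since $|T|\le|R|$, we obtain
$$2u(T)\le u(a)+|T|\,u(a)+u(X\setminus R)\le u(a)+u(X). \tag{2}$$
Delete the rows $X$ and the columns of $T$. What remains is nonsingular by Lemma 1.

Now add (2) over all rounds. Each group of $O$ is counted once, and each row at most once. Each $a\in A$ is chosen at most once, because it has no rows left afterwards. The sum is the required inequality. □

**Proof of Theorem 1:** Represent the arc $v\to w$ by the vector $e_v-e_w\in\mathbb Q^n$. A set of arcs is a forest exactly when its vectors are independent. Take the stars of the candidates as the groups, with $q=5$.

Let $A$ be the final free set, and let $O$ be the set of inner nodes outside a minimum loop cutset. Lemma 2, applied to the candidates in $O$, gives
$$|A|\ge\sum_{o\in O,\ k(o)\le5}\frac{2}{k(o)+1}.$$
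The error $|O|-|A|$ is therefore at most $\sum_{o\in O}\lambda(k(o))$, where $\lambda(k)=(k-1)/(k+1)$ for $k\le5$ and $\lambda(k)=1$ for $k\ge6$. The values $\lambda(1),\dots,\lambda(5)$ are $0,\frac13,\frac12,\frac35,\frac23$. Hence, for every $k\ge1$,
$$\lambda(k)\le k/6\qquad\text{and}\qquad\lambda(k)\le(k-1)/3.$$

The stars of $O$ form a forest, so $\sum_{o\in O}k(o)\le n-1$. Since $|O|=n-s-\mu$, we also have $\sum_{o\in O}(k(o)-1)\le\mu+s-1$. Both bounds follow. □

The proof also covers positive integer node costs $w(v)\le W$, such as scaled and rounded logarithms of the domain sizes. Multiply $u(v)$ by $w(v)$. The algorithm then runs in time polynomial in $n$ and $W$, and exceeds the minimum cost by at most $W(n-1)/6$.

Lemma 2 may be useful elsewhere. With the usual rounding of weights, it gives ratio $(q+1)/2+\varepsilon$ for weighted matroid $q$-parity, for fixed $q$ and a matroid given by a matrix. This equals Berman's ratio for set packing.

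We next show that neither the heuristics studied by Stillman nor the factor-two algorithm MGA of [Becker and Geiger, 1994] has the guarantee of Theorem 1.

**Theorem 2** *For some way of breaking ties, there are arbitrarily large networks of binary variables on which $A_1$ and $A_2$ have additive error $n-5$, and others on which MGA has additive error at least $2n/9-O(1)$.*

**Proof:** Both $A_1$ and $A_2$ repeatedly remove an eligible node of highest degree and prune nodes that lie on no loop ($A_1$ prunes only those of degree at most one). For $A_1$, a node is eligible if it has at most one parent. For $A_2$, it is eligible if it does not have two parents in the same loop.

Take arcs $y\to y'$, $y\to h$ and $y'\to h$, a path $v_1\to\cdots\to v_m$ with $m\ge2$, and arcs from $h$ to every $v_i$. Then $n=m+3$, and $\{y,h\}$ is a minimum loop cutset. While two path nodes remain, the eligible nodes are $y$, $y'$ and the first remaining path node, all of degree two. Either heuristic may thus choose $v_1,\dots,v_{m-1},y$, with error $n-5$.

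MGA splits each node $v$ into two adjacent vertices. The vertex $v_{\rm in}$ carries the entering arcs and has infinite weight, while $v_{\rm out}$ carries the leaving arcs and has weight one. After pruning vertices of degree at most one, MGA repeatedly chooses a vertex with the least ratio of weight to degree. It deletes that vertex, prunes again, and subtracts the ratio from the weights at both ends of each edge so removed. Finally it discards redundant choices.

For $m\ge2$, take nodes $\rho$, $x_1,\dots,x_{3m}$ and $p_1,\dots,p_{6m}$, so that $n=9m+1$. The children of $x_{3j}$ are $x_{3j-1}$, $x_{3j-2}$ and $\rho$. The children of $p_i$ are $x_{\lceil i/2\rceil}$, $\rho$ and, if $i<6m$, $p_{i+1}$. There are $7m$ inner nodes. By the hub rule the $p_i$ with odd $i$ form a free set, so $\mu\le4m$.

After the first pruning, every remaining vertex of finite weight has degree four, except that those of $p_1$ and $p_{6m}$ have degree three. Choices of ratio $1/4$ keep the former vertices at ratio $1/4$ and the latter above it. The vertex of $p_i$ cannot be pruned before some $x_{3j}$ is chosen, since its star forms a loop with the star of an $x_{3j}$. So MGA may begin by choosing $p_2,\dots,p_{6m-1}$.

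The nodes $x_{3j}$ with $1<j<m$ are then pruned and never chosen. By the hub rule, each of them forces six of the $p_i$ to stay in the cutset. The error is at least $6(m-2)-4m=2m-12$. □

Allowing larger exchanges in Step 2 cannot improve Theorem 1 by much. The next example adapts the high-girth constructions used for set packing in [Hurkens and Schrijver, 1989].

**Theorem 3** *For every $t$ there are arbitrarily large networks in which each inner node has four children, and which have a loop cutset $S$ of size $\mu+(n-1)/8$ with the following property. Every loop cutset that omits between $1$ and $t$ nodes of $S$ is larger than $S$.*

**Proof:** Take a 4-regular graph with $m$ vertices and girth greater than $t$ [Erdős and Sachs, 1963]. Create a node $\rho$, a node $(v,e)$ for each incident vertex and edge, and two nodes $e',e''$ for each edge. Then $n=8m+1$.

For each vertex $v$, make one of its four nodes $(v,e)$ the parent of the other three and of $\rho$. For each edge $e=vw$, make $e'$ the parent of $e''$, $(v,e)$, $(w,e)$ and $\rho$. By the hub rule, the $m$ vertex stars form a forest, and so do the $2m$ edge stars. A forest has at most $8m$ arcs, so $\mu=m$.

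Let $S$ consist of the $2m$ nodes $e'$. For $1\le j\le t$, any $j$ edges of the graph touch at least $j+1$ vertices. A cutset that omits their nodes $e'$ must contain the centers of all these vertex stars. □

Algorithm $A_3$ can end at this cutset, by inserting the vertex stars one at a time. When all inner nodes have the same fixed number $d\ge2$ of children, the constant $1/8$ cannot be raised. For such networks the local search of [Lee et al., 2013] has error at most $(1-2/d+\varepsilon)n/d\le(1/8+\varepsilon)n$.

## 4 Hardness Results

We now turn from particular heuristics to arbitrary ones.

**Theorem 4** *Unless NP = RP, no polynomial time algorithm can guarantee any of the following:*

*(a) a loop cutset of size at most $\mu+n/60$ on all networks;*

*(b) a loop cutset of size at most $\mu+n/100$ on all networks in which each node has at most 8 parents and 28 children;*

*(c) a loop cutset of size at most $61\mu/60$ on all networks with one leaf.*

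We start from the main theorem of [Chan, 2016], specialized to the Hadamard code of length seven. A *constraint* names seven distinct Boolean variables and requires their values to lie in a specified coset of this code. It has eight satisfying assignments. Each of its variables takes each value in four of them, and any two of them agree on three variables. Chan's theorem states that, for every $\eta>0$, it is NP-hard to distinguish the following cases for a list of constraints:

- Some assignment satisfies at least a $1-\eta$ fraction of the list.
- No assignment satisfies more than a $1/16+\eta$ fraction of the list.

We take $\eta=0.001$ and put $\theta=1/16+\eta$.

Our reduction has one node for each satisfying assignment of each constraint, as in [Feige et al., 1996]. It enforces only a sparse set of the conflicts between them, an idea used in [Trevisan, 2001] and [Hazan et al., 2006]. Every conflict costs nodes, so we use just two random permutations for each variable and analyze all the variables together.

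### 4.1 Generating Hard Networks

Given $m$ constraints, make $K=10^4$ copies of each, and let $M=Km$. An *occurrence* is a pair consisting of a copy and one of its variables. Let $\Omega_x$ be the set of occurrences of the variable $x$, and let $d_x=|\Omega_x|$. For each $x$, choose two uniformly random permutations $\sigma_{x,1},\sigma_{x,2}$ of $\Omega_x$. All these choices are independent.

The network has a leaf $\rho$, and two leaves $\ell_1(i),\ell_2(i)$ for each occurrence $i$. It has an inner node $(e,\alpha)$ for each copy $e$ and each satisfying assignment $\alpha$ of $e$. One child of $(e,\alpha)$ is $\rho$. For each occurrence $i=(e,x)$ and each $j\in\{1,2\}$, it also has the child
$$\ell_j(i)\quad\text{if }\alpha(x)=1,\qquad\qquad \ell_j(\sigma_{x,j}(i))\quad\text{if }\alpha(x)=0.$$
There are $8M$ inner nodes and $14M+1$ leaves, so $n=22M+1$.

### 4.2 Cutsets of the Generated Networks

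We need one inequality. Throughout, $0\ln0=0$. For $a,b,z\ge0$ with $a+b+z=1$, put
$$E(a,b)=(1-z)\ln(1-z)-a\ln a-b\ln b,$$
$$G(a,b)=(1-a)\ln(1-a)+(1-b)\ln(1-b)-z\ln z.$$

**Lemma 3** $E(a,b)+2G(a,b)\le0.377\,z.$

**Proof:** Fix $z$ and maximize $F=E+2G$ on the segment $a+b=1-z$. At its endpoints $F=0$. An interior stationary point satisfies $a(1-a)^2=b(1-b)^2$, which is equivalent to $(a-b)(z^2-ab)=0$.

If $a=b$, then
$$F=(1-z)\ln2+2(1+z)\ln\frac{1+z}{2}-2z\ln z.$$
This is concave in $z$. Its tangent at $z=\sqrt2-1$ passes through the origin and has slope $2\ln\frac{1+\sqrt2}{2}<0.377$.

If $ab=z^2$, then $z\le(1-z)/2$, so $z\le1/3$. Also $(1-a)(1-b)=z(1+z)$, and the common value of $a(1-a)^2$ and $b(1-b)^2$ is $z^2(1+z)$. Hence
$$\begin{aligned}F&=(1-z)\ln(1-z)-(1-z)\ln\bigl(z^2(1+z)\bigr)+2\ln\bigl(z(1+z)\bigr)-2z\ln z\\&=(1-z)\ln(1-z)+(1+z)\ln(1+z).\end{aligned}$$
This is convex and vanishes at zero. On $[0,1/3]$ it lies below its chord, whose slope is $\ln(1024/729)<0.34$. □

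**Lemma 4** *In the first case of Chan's theorem, $\mu\le7.001M$ for every choice of the permutations. In the second case, $\mu>7.37M$ with probability at least $1-e^{-0.03M}$.*

**Proof:** In the first case, fix an assignment that satisfies at least $0.999M$ copies. For each satisfied copy, take the inner node that agrees with the assignment. All the chosen occurrences of a variable have the same value, so they use distinct leaves. By the hub rule these nodes form a free set.

Now consider the second case. Two inner nodes of the same copy agree on a variable, and so share a leaf other than $\rho$. A free set therefore contains at most one node from each copy. Call any set of inner nodes with this last property a *selection*. We will bound the expected number of free selections that miss at most $0.37M$ copies.

For a selection, let $a_x$, $b_x$ and $z_x$ be the fractions of $\Omega_x$ that receive the value 0, the value 1 and no value. The list of these numbers is its *profile*. Fix a profile whose selections miss $zM$ copies, with $z\le0.37$. Then $\sum_x d_xz_x=7zM$.

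*The probability of being free.* For a selection to be free, neither permutation of $\Omega_x$ may send an occurrence of value 0 to one of value 1. For one permutation, the probability of this is
$$\binom{(1-b_x)d_x}{a_xd_x}\Big/\binom{d_x}{a_xd_x}\ \le\ (d_x+1)\,e^{d_xG(a_x,b_x)}.$$
Here we used $e^{NH(j/N)}/(N+1)\le\binom Nj\le e^{NH(j/N)}$, where $H$ is binary entropy in natural units. By independence, a selection with our profile is free with probability at most
$$\prod_x(d_x+1)^2\,e^{2d_xG(a_x,b_x)}. \tag{3}$$

*The number of selections.* Put $\phi_x(0)=a_x/(a_x+b_x)$ and $\phi_x(1)=b_x/(a_x+b_x)$, taking both to be $1/2$ if $z_x=1$. Let $P_e$ be the probability that the copy $e$ is satisfied when the variables are drawn independently from these distributions. No assignment satisfies more than a $\theta$ fraction of the copies, so the average of the $P_e$ is at most $\theta$.

Give the node $(e,\alpha)$ the mass $\theta^{-1}\prod_{x\in e}\phi_x(\alpha(x))$, and give a selection the product of the masses of its nodes. By the inequality of arithmetic and geometric means, the total mass of all selections is
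$$\prod_e(1+P_e/\theta)\le2^M.$$
Each selection with our profile has mass exactly $\theta^{-(1-z)M}\prod_x e^{-d_xE(a_x,b_x)}$. The number of such selections is therefore at most
$$2^M\,\theta^{(1-z)M}\prod_x e^{d_xE(a_x,b_x)}. \tag{4}$$

*Summing over profiles.* There are at most $\prod_x(d_x+1)^2$ profiles. Each $d_x$ is a multiple of $K$, and $\sum_x d_x=7M$, so $\prod_x(d_x+1)\le(K+1)^{7M/K}$. Multiply (3) by (4), apply Lemma 3, and sum over the profiles with $z\le0.37$. The expected number of free selections of size at least $0.63M$ is at most $e^{\beta M}$, where
$$\beta=\ln2+0.63\ln\theta+7(0.377)(0.37)+\frac{28\ln(K+1)}{K}.$$
Since $\ln\theta<-2.75$, we have $\beta<0.694-1.732+0.977+0.026<-0.03$. If no such free selection exists, then $\mu>8M-0.63M=7.37M$. □

**Proof of Theorem 4:** For each part, we show that an algorithm with the stated guarantee would distinguish the two cases of Chan's theorem with high probability. This would give NP ⊆ BPP, and hence NP = RP.

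(a) In the first case the algorithm returns at most $7.001M+(22M+1)/60<7.37M$ nodes. In the second case, with high probability, every loop cutset is larger than $7.37M$.

(b) Delete $\rho$, and replace each other leaf by two leaves with the same parents. Two stars now either are disjoint or share at least two nodes, so the free sets are unchanged. Each leaf has 8 parents, each inner node has 28 children, and $n=36M$. The argument of (a) applies, since $7.001M+0.36M<7.37M$.

(c) To the original network add nodes $y,y'$, the arc $y\to y'$, and arcs from each of the $14M+1$ old leaves to both $y$ and $y'$. The only leaf is now $y'$.

Any two old leaves have stars that share $y$ and $y'$. A loop cutset of the new network must therefore contain all but at most one of the old leaves, in addition to at least $\mu$ old inner nodes. Conversely, a loop cutset of the old network together with all the old leaves suffices. The new minimum is thus at most $21.001M+1$ in the first case, and with high probability exceeds $21.37M$ in the second. Finally, $\frac{61}{60}(21.001M+1)<21.37M$. □

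## 5 Conclusions and Future Work

Let $c^*$ be the infimum of the constants $c$ for which a polynomial time algorithm always finds a loop cutset within $cn$ of the minimum. We have shown that
$$\frac1{60}\le c^*\le\frac16,$$
where the lower bound assumes NP ≠ RP. The corresponding constant for Feedback Vertex Set is $1/2$, assuming P ≠ NP and the Unique Games Conjecture. Under those assumptions the two problems have the same optimal ratio but different optimal additive errors. The reason is that the nodes outside a loop cutset have fewer than $n$ outgoing arcs in total.

Our bounds do not meet, and we leave the value of $c^*$ open. We also leave open whether bounded exchanges can reach the limit $n/8$ of Theorem 3 when the stars have different sizes. For networks with one leaf, the optimal ratio is at most $4/3$, and at least $61/60$ unless NP = RP. We have not implemented $A_3$, and a practical version would need a faster search in Step 2.

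## References

[Bafna et al., 1999] V. Bafna, P. Berman and T. Fujito. A 2-approximation algorithm for the undirected feedback vertex set problem. *SIAM J. Discrete Math.* 12.

[Bar-Yehuda et al., 1998] R. Bar-Yehuda, D. Geiger, J. Naor and R. Roth. Approximation algorithms for the feedback vertex set problem with applications to constraint satisfaction and Bayesian inference. *SIAM J. Comput.* 27.

[Becker and Geiger, 1994] A. Becker and D. Geiger. Approximation algorithms for the loop cutset problem. *UAI*. arXiv:1302.6787.

[Berman, 2000] P. Berman. A $d/2$ approximation for maximum weight independent set in $d$-claw free graphs. *Nordic J. Computing* 7.

[Berman and Karpinski, 1999] P. Berman and M. Karpinski. On some tighter inapproximability results. *ICALP*.

[Chan, 2016] S. O. Chan. Approximation resistance from pairwise-independent subgroups. *J. ACM* 63.

[Erdős and Sachs, 1963] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle, Math.-Nat.* 12.

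[Feige et al., 1996] U. Feige, S. Goldwasser, L. Lovász, S. Safra and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM* 43.

[Greene, 1973] C. Greene. A multiple exchange property for bases. *Proc. Amer. Math. Soc.* 39.

[Hazan et al., 2006] E. Hazan, S. Safra and O. Schwartz. On the complexity of approximating $k$-set packing. *Computational Complexity* 15.

[Hurkens and Schrijver, 1989] C. Hurkens and A. Schrijver. On the size of systems of sets every $t$ of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems. *SIAM J. Discrete Math.* 2.

[Khot and Regev, 2008] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *J. Comput. Syst. Sci.* 74.

[Lee et al., 2013] J. Lee, M. Sviridenko and J. Vondrák. Matroid matching: the power of local search. *SIAM J. Comput.* 42.

[Oki and Schwarcz, 2025] T. Oki and T. Schwarcz. Generalizing the multiple exchange property for matroid bases. Preprint.

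[OpenAI, 2026] OpenAI. The factor-two hardness threshold for Vertex Cover. Preprint, github.com/openai/math.

[Pearl, 1988] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

[Shachter, 1986] R. Shachter. Evaluating influence diagrams. *Operations Research* 34.

[Singer and Thiery, 2025] N. Singer and T. Thiery. Better approximation for weighted $k$-matroid intersection. *STOC*.

[Stillman, 1990] J. Stillman. On heuristics for finding loop cutsets in multiply connected belief networks. *UAI*. arXiv:1304.1113.

[Suermondt and Cooper, 1988] H. J. Suermondt and G. F. Cooper. Updating probabilities in multiply-connected belief networks. *UAI*. arXiv:1304.2377.

[Trevisan, 2001] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. *STOC*.

[Ueno et al., 1988] S. Ueno, Y. Kajitani and S. Gotoh. On the nonseparating independent set problem and feedback set problem for graphs with no vertex degree exceeding three. *Discrete Math.* 72.
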